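# $R$-linear convergence of the short Barzilai and Borwein method at a class of singular minimizers

Claude

*Autonomous unpublished manuscript*

The known linear convergence factors of the Barzilai and Borwein (BB) gradient method tend to one as the condition number grows. We show that linear convergence can nevertheless survive when the condition number is infinite. Let $f$ be smooth and convex near a minimizer where the Hessian is singular and has exactly one distinct nonzero eigenvalue $\lambda$, and let the quartic term of $f$ on the kernel be positive and nearly isotropic. In two variables this covers every smooth convex function with a rank-one Hessian at the minimizer and fourth-order growth. We prove that the unsafeguarded BB method with the short stepsize, started near the minimizer with a bounded first stepsize, either converges $R$-linearly or has stepsizes tending to $2/\lambda$. For analytic $f$, the second case occurs only on a null set of initial data. In two variables, steepest descent is sublinear from almost every nearby point. With three distinct nonzero eigenvalues, linear convergence can fail on an open set.

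*Keywords*: unconstrained optimization; gradient method; $R$-linear convergence; singular Hessian; fourth-order growth.

## 1. Introduction

Let $x^*$ be a local solution of
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
and put $A=\nabla^2f(x^*)$. Given $x_0$ and $t_0>0$, the short form of the method of Barzilai & Borwein (1988) is
$$x_{k+1}=x_k-t_kg_k,\qquad t_{k+1}=\frac{s_k^Ty_k}{y_k^Ty_k}, \tag{1.2}$$
where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The long form uses $t_{k+1}=s_k^Ts_k/s_k^Ty_k$.

For strictly convex quadratics, the two-dimensional case was analysed by Barzilai & Borwein (1988) and Dai (2013), and convergence in every dimension is due to Raydan (1993). Dai & Liao (2002, Lemma 2.4) proved that for each positive definite Hessian there is an integer $m$ such that every sequence of the long method satisfies
$$\|g_{k+m}\|\le\tfrac12\|g_k\|\qquad(k\ge1). \tag{1.3}$$
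Comparison with the quadratic model then gives local $R$-linear convergence for general $f$ when $A$ is positive definite (Liu & Dai, 2001; Dai *et al.*, 2006). In terms of the condition number $\kappa$ of $A$, Li & Sun (2021) obtained the factor $1-1/\kappa$ for quadratics. Yang & Yuan (2026) found the sharp worst-case factor $(\kappa-1)/(\kappa+1)$ for both stepsizes, including the local nonlinear case.

Dai and Liao close their paper with two remarks. Their $m$ grows with $\kappa$, which suggests that ill-conditioning slows the method down. They also ask for theoretical evidence that the method is more efficient than steepest descent. We take the first remark to its limit: *can a halving property such as (1.3) hold when $A$ is singular and $f$ grows only to fourth order?* The results above say nothing here, and constant stepsizes typically give errors of order $k^{-1/2}$.

We answer affirmatively under the following assumptions. Let $Q(u)=\frac1{24}\nabla^4f(x^*)[u,u,u,u]$ for $u\in\ker A$.

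**(A1)** $f$ is $C^\infty$ and convex near $x^*$, and $A$ is singular and nonzero.

**(A2)** There is $a>0$ such that $\|\nabla^2Q(u)-a(\|u\|^2I+2uu^T)\|\le\frac a2\|u\|^2$ on $\ker A$.

**(A3)** All nonzero eigenvalues of $A$ equal one number $\lambda$.

Assumption (A2) says that $Q$ is not too far from $a\|u\|^4/4$. If the kernel is a line, it just means that $f(x)-f(x^*)\ge c\|x-x^*\|^4$ near $x^*$. Assumption (A3) is automatic when $n=2$. An example of any dimension and corank is $\frac12\|\Pi x\|^2+\frac14\|x\|^4$, where $\Pi\ne0,I$ is an orthogonal projector.

In Section 2 we show that (1.2), started near $x^*$ with bounded $t_0$, either converges $R$-linearly or satisfies $t_k\to2/\lambda$. If the direction of $x_0-x^*$ is bounded away from the kernel and the range of $A$, the error halves every $m$ steps for a fixed $m$. For analytic $f$, convergence is $R$-linear for almost all such initial data $(x_0,t_0)$, whatever the direction. In Section 3 we deduce an exponential gap between (1.2) and steepest descent in two variables, and we show that (A3) cannot simply be dropped.

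Linear convergence at certain singular solutions is known for methods that store a matrix, such as Broyden's (Decker & Kelley, 1985). For gradient methods, the closest work that we know is Davis *et al.* (2024). They interlace many short steps with one long Polyak step, and reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations under fourth-order growth alone. Our class of functions is narrower. On it, the plain iteration (1.2) produces such an alternation by itself, with boundedly many steps between long ones, and so needs only $O(\log(1/\epsilon))$ iterations.

## 2. Convergence analysis

We assume (A1) and (A2) throughout, and (A3) from Lemma 2.4 on. By translating and rescaling, we take $x^*=0$, $\|A\|=1$ and $a=1$ in the proofs. Fix $R\ge1$ and let $0<t_0\le R$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $f$ and $R$. If some $g_k$ vanishes, we continue $\{x_k\}$ as a constant sequence.

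Write $x=u+z$ and $\nabla f(x)=p+q$, with $u,p\in\ker A$ and $z,q\in\operatorname{range}A$. Let $B$ be the restriction of $A$ to its range. For $d\in\ker A$, the function $x\mapsto d^T\nabla^2f(x)d$ is nonnegative and vanishes at $0$, so its gradient vanishes there. Hence the Taylor expansion of $f$ has no cubic term of degree two or three in $u$. It follows that $q=Bz+O(\|x\|\|z\|+\|u\|^3)$, and that
$$\|z\|\lesssim\|q\|+\|u\|^3,\qquad p=\nabla Q(u)+O(\|u\|^4+\|x\|\|q\|). \tag{2.1}$$
By (A2) and Euler's identity $3\nabla Q(u)=\nabla^2Q(u)u$, for unit vectors $d\in\ker A$,
$$\big\|\nabla Q(u)-\|u\|^2u\big\|\le\tfrac16\|u\|^3,\qquad d^T\nabla^2Q(u)d\ge\tfrac12\|u\|^2+2(d^Tu)^2. \tag{2.2}$$
In particular, near $0$,
$$\|u\|^3\lesssim\|\nabla f(x)\|,\qquad \|x\|\asymp\|u\|+\|q\|. \tag{2.3}$$

Let $H_k$ be the average of $\nabla^2f$ over $[x_k,x_{k+1}]$. Then $y_k=H_ks_k$ and $t_{k+1}=g_k^TH_kg_k/\|H_kg_k\|^2$, which is at least $\frac12$ near $0$. In the variables $(u,z)$, write
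$$H_k=\begin{pmatrix}E_k&F_k^T\\F_k&G_k\end{pmatrix},\qquad S_k=E_k-F_k^TG_k^{-1}F_k .$$
The range and kernel components of $H_kg_k$ are
$$w_k=F_kp_k+G_kq_k,\qquad v_k=S_kp_k+F_k^TG_k^{-1}w_k,$$
and we have the exact relations
$$q_{k+1}=q_k-t_kw_k,\qquad t_{k+1}=\frac{p_k^TS_kp_k+w_k^TG_k^{-1}w_k}{\|v_k\|^2+\|w_k\|^2}. \tag{2.4}$$
Put $\varepsilon_k=\|u_k\|$ and $\zeta_k=\|q_k\|+\|q_{k+1}\|$. If $\|x_k\|+\|x_{k+1}\|\lesssim\varepsilon_k$, the same Taylor expansion gives
$$\begin{gathered}G_k=B+O(\varepsilon_k),\qquad F_k=O(\varepsilon_k^2+\zeta_k),\\ S_k=\int_0^1\nabla^2Q(u_k-\tau t_kp_k)\,d\tau+O(\varepsilon_k^3+\varepsilon_k\zeta_k).\end{gathered} \tag{2.5}$$

We first show that the method does not overshoot along the kernel.

**LEMMA 2.1** There is $\sigma\in(0,\frac15]$ with the following property. If $x_k\ne0$ is sufficiently small, $\|q_k\|\le\sigma\|p_k\|$ and $t_k\varepsilon_k^2\le\frac12$, then $t_{k+1}$ is defined and
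$$\|g_k\|\asymp\varepsilon_k^3,\qquad \|x_k\|\asymp\|x_{k+1}\|\asymp\varepsilon_{k+1}\asymp\varepsilon_k,\qquad t_{k+1}\varepsilon_{k+1}^2\le\tfrac12 .$$

*Proof.* Write $\varepsilon=\varepsilon_k$. The constants in this proof do not depend on $\sigma$. By (2.1), $p_k=\nabla Q(u_k)+O(\varepsilon^4)$. Thus $\|g_k\|\asymp\varepsilon^3$, $\|x_k\|\asymp\varepsilon$ and $\|s_k\|\lesssim\varepsilon$.

Let $d=p_k/\|p_k\|$. By (2.2), the part of $u_k$ orthogonal to $d$ has norm at most $0.17\varepsilon$, while $d^Tu_k\ge0.98\varepsilon$ and $t_k\|p_k\|\le0.59\varepsilon$. Hence $d^Tu$ and $\|u\|$ both decrease along $[u_k,u_{k+1}]$, and $d^Tu_{k+1}\ge0.39\varepsilon$. This gives $\varepsilon_{k+1}\asymp\varepsilon$ and $\varepsilon_{k+1}^2\le1.2(d^Tu_{k+1})^2$. By (2.2), $d^T\nabla^2Q\,d\ge2.16\,\varepsilon_{k+1}^2$ on the whole segment.

Next, $\|w_k\|\lesssim\sigma\varepsilon^3+\varepsilon^4$, so $\zeta_k\lesssim(\sigma+\varepsilon)\varepsilon$. For small $\sigma$ and $\varepsilon$, (2.5) therefore gives $d^TS_kd\ge2.1\,\varepsilon_{k+1}^2$. By the Cauchy–Schwarz inequality,
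$$t_{k+1}\le\frac{\|g_k\|^2}{g_k^TH_kg_k}\le\frac{1+\sigma^2}{d^TS_kd}\le\frac1{2\varepsilon_{k+1}^2}.\qquad\square$$

Fix this $\sigma$. Call an index $k$ *flat* if $\|q_k\|\le\sigma\|p_k\|$, and *steep* otherwise. If $k$ is steep and $\|x_k\|,\|x_{k+1}\|\le r$ with $r$ small, then $H_k=A+O(r)$. So, whatever the size of $t_k$,
$$t_{k+1}=\frac{q_k^TBq_k}{\|Bq_k\|^2}+O(r),\qquad q_{k+1}=(I-t_kB)q_k+O(rt_k\|q_k\|). \tag{2.6}$$
This allows us to use (1.3), following the comparison idea of Liu & Dai (2001).

**LEMMA 2.2** Fix $T>0$, on which the constants here may also depend. Let $x_k$ be sufficiently small, let $t_k\le T$, and let $l\in[k,\infty]$ be the first flat index from $k$ on.

(a) There is a constant $\theta_0\in(0,1)$ such that $t_j\lesssim1$, $\|g_j\|\lesssim\theta_0^{j-k}\|g_k\|$ and $\|x_j\|\lesssim\|x_k\|$ for $k\le j\le l$.

(b) If also $0<\|g_k\|\le T\varepsilon_k$, then $l-k\lesssim\log(1/\varepsilon_k)$, and $\|x_j\|\asymp\varepsilon_j\asymp\varepsilon_k$ for $k\le j\le l$.

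*Proof.* (a) We may assume $T\ge2\|B^{-1}\|$, so that (2.6) preserves the bound $t_j\le T$. We claim that there is $N$ such that, if $x_k$ is small and $k,\dots,k+N$ are steep, then $\|q_{k+j}\|\le\frac12\|q_k\|$ for some $j\le N$.

Suppose this fails for a given $N$. Take counterexamples with $x_k\to0$, divide the vectors $q_{k+j}$ by $\|q_k\|$, and pass to a subsequence. The limits $\hat q_j$ satisfy (2.6) with $r=0$, with $\|\hat q_0\|=1$ and $\|\hat q_j\|\ge\frac12$ for $j\le N$. The vectors $B^{1/2}\hat q_j$, $j\ge1$, are gradients of the long method for the Hessian $B$. By (1.3), $\|\hat q_{2+im}\|\lesssim2^{-i}$. This is a contradiction if $N=2+im$ with $i$ large.

Each step multiplies $\|g_j\|$ by at most $1+2T$, and $\|g_j\|\asymp\|q_j\|$ at steep indices. Repeated use of the claim therefore gives geometric decay for as long as the iterates remain small. Their total displacement is then $O(\|g_k\|)$, so by induction they do remain small.

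(b) By (2.3) and (a), $\|x_j\|\lesssim\varepsilon_k$, and so $\|p_j\|\lesssim\varepsilon_k^2$. Hence $u_j=u_k+O(\varepsilon_k^{3/2})$ while $j\le l$ and $j-k\le\varepsilon_k^{-1/2}$. For these $j$, (2.3) gives $\varepsilon_k^3\lesssim\|g_j\|\lesssim\theta_0^{j-k}\varepsilon_k$. This forces $l-k\lesssim\log(1/\varepsilon_k)$. $\square$

The next lemma reduces the rate of convergence to the growth of the sum of the stepsizes. It is uniform from the first step for starting points with
$$0<R^{-1}\|u_0\|\le\|z_0\|\le R\|u_0\|. \tag{2.7}$$

**LEMMA 2.3** If $x_0$ is sufficiently small, the method is well defined and $x_k\to0$. Either $\limsup\|x_k\|^{1/k}\le\theta_0^{1/3}$, or there is $k_0$ such that for all $k\ge k_0$,
$$0<\varepsilon_k\lesssim\|x_0\|,\qquad\|x_k\|\asymp\varepsilon_k\asymp\varepsilon_{k+1},\qquad t_k\lesssim\varepsilon_k^{-2}, \tag{2.8}$$
$$\varepsilon_k^{-2}\asymp\Sigma_k:=\varepsilon_{k_0}^{-2}+\sum_{j=k_0}^{k-1}t_j. \tag{2.9}$$
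Under (2.7), these relations hold with $k_0=0$.

*Proof.* Call $k$ *regular* if it satisfies the hypotheses of Lemma 2.1. If no index is flat, Lemma 2.2(a) and (2.3) give the first alternative. Otherwise the first flat index $k_0$ either has $x_{k_0}=0$, and we are done, or is regular.

Whenever $\|x_j\|\lesssim\varepsilon_j$ and $t_j\varepsilon_j^2\le\frac12$, relations (2.1)–(2.3) give $u_{j+1}=u_j-t_j\nabla Q(u_j)+O(\varepsilon_j\|s_j\|)$, and hence
$$\varepsilon_{j+1}=\varepsilon_j\big(1-c_jt_j\varepsilon_j^2+O(\|s_j\|)\big),\qquad c_j\in[\tfrac56,\tfrac76]. \tag{2.10}$$

Let $k$ be regular, let $\varepsilon=\varepsilon_k$, and let $l$ be the next flat index. We claim that $l$ is finite, that $\|x_j\|\asymp\varepsilon_j\asymp\varepsilon$ and $t_j\varepsilon_j^2\le\frac12$ for $k\le j\le l$, and that
$$\sum_{j=k}^i\|s_j\|\lesssim\varepsilon^3\sum_{j=k}^it_j\qquad(k\le i<l). \tag{2.11}$$
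If $l=k+1$, this is Lemma 2.1. Otherwise we use the inequality $t_{k+1}\|y_k\|\le\|s_k\|$, which gives
$$\|s_{k+1}\|=t_{k+1}\|g_k+y_k\|\le(t_k+t_{k+1})\|g_k\|\lesssim\varepsilon. \tag{2.12}$$
Thus $\|x_{k+2}\|\lesssim\varepsilon$, and $\varepsilon_{k+2}\asymp\varepsilon$ by (2.10). Since $t_{k+1}\ge\frac12$, we also have $\|g_{k+2}\|\lesssim(t_k+t_{k+1})\varepsilon^3\lesssim\varepsilon$. Since $k+1$ is steep, (2.6) gives $t_{k+2}\lesssim1$. Both parts of Lemma 2.2 now apply at $k+2$. In particular, the steps from $k+2$ to $l$ have total length $O(\|g_{k+2}\|)$, and the claim follows.

For $k\le j<l$, (2.10) gives
$$\varepsilon_{j+1}^{-2}-\varepsilon_j^{-2}=c_j't_j+O(\varepsilon^{-2}\|s_j\|),\qquad c_j'\asymp1 .$$
By (2.11), the accumulated error is $O(\varepsilon\sum t_j)$. Hence $\varepsilon_i^{-2}-\varepsilon_k^{-2}\asymp\sum_{j=k}^{i-1}t_j$ for $k<i\le l$. So $\varepsilon_l<\varepsilon_k$, the index $l$ is regular, and the argument repeats with the same constants. This proves (2.8) and (2.9), and $x_k\to0$ because $t_j\ge\frac12$ for $j\ge1$.

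Under (2.7), Lemma 2.2(b) applies at $k=0$. The stepsizes before the first flat index then sum to $O(\log(1/\varepsilon_0))$, so we may take $k_0=0$. $\square$

It remains to show that stepsizes of order $\varepsilon_k^{-2}$ recur at bounded intervals. From now on we assume (A3), so that $B=I$, and we consider $k\ge k_0$. Define
$$\chi(u)=\big(\nabla Q(u)^T\nabla^2Q(u)\nabla Q(u)\big)^{1/2}\asymp\|u\|^4,\qquad\xi_k=\frac{q_k}{\chi(u_k)},\qquad\rho_k=\|\xi_k\|.$$
By (2.8), $\rho_k\lesssim\varepsilon_k^{-3}$.

**LEMMA 2.4** We have
$$\frac{\chi(u_{k+1})}{\chi(u_k)}\,\xi_{k+1}=(1-t_k)\xi_k+O\big(t_k\varepsilon_k(1+\rho_k)\big). \tag{2.13}$$
Let $K$ be sufficiently large, let $M\ge K$, and let $x_0$ be sufficiently small in terms of $M$. Then, with constants independent of $K$ and $M$:

(a) if $\rho_k\ge K\varepsilon_k$, then $\|w_k\|\ge\frac12\|q_k\|$ and $|t_{k+1}-1|\lesssim\rho_k^{-2}+\varepsilon_k$;

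(b) if $K\varepsilon_k\le\rho_k\le K^{-1}\varepsilon_k^{-1/2}$, then $t_{k+1}-1\asymp\rho_k^{-2}$;

(c) if $\rho_k\le M\varepsilon_k$, then $t_{k+1}\gtrsim M^{-2}\varepsilon_k^{-2}$.

*Proof.* We drop the index $k$. We have $\|p\|\lesssim\varepsilon^3+\varepsilon\|q\|\lesssim\varepsilon^2$, $t\|p\|=\|u_{k+1}-u_k\|\lesssim\varepsilon$ and $\zeta\le2\|q\|+t\|w\|$. By (2.5), $\|Fp\|\lesssim\varepsilon^5+\varepsilon^2\|q\|+\varepsilon\|w\|$. Therefore
$$w=q+O(\varepsilon\|q\|+\varepsilon^5), \tag{2.14}$$
which gives (2.13). By (2.4) and (2.5), $S=O(\varepsilon^2)$ and
$$t_{k+1}-1=\frac{p^TSp-\|v\|^2+O(\varepsilon\|w\|^2)}{\|w\|^2+\|v\|^2},\qquad\|v\|\lesssim\varepsilon^2\|p\|+\varepsilon\|w\|. \tag{2.15}$$
If $\rho\ge K\varepsilon$, then $\|w-q\|\le\frac12\|q\|$ by (2.14). So $|t_{k+1}-1|\lesssim\varepsilon^2\|p\|^2/\|q\|^2+\varepsilon$, which gives (a).

In cases (b) and (c) we have $\rho\le\varepsilon^{-1/2}$. Then $\|p\|\asymp\varepsilon^3$, and $\zeta\lesssim\varepsilon^{3/2}$ because $t\lesssim\varepsilon^{-2}$. By (2.2) and (2.5), $p^TSp\asymp\varepsilon^8$. In case (b), the other terms in the numerator of (2.15) are $O(\varepsilon^{10}+K^{-2}\varepsilon^8)$, and the denominator is $\asymp\varepsilon^8\rho^2$. In case (c), the denominator in (2.4) is $O(M^2\varepsilon^{10})$. $\square$

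Suppose that $t_k$, $\rho_k$ and $1/\rho_k$ are bounded by a fixed number. Then the same formulae give $p^TSp=\chi(u)^2+O(\varepsilon^9)$, $w=q+O(\varepsilon^5)$ and $v=O(\varepsilon^5)$, so that
$$\xi_{k+1}=(1-t_k)\xi_k+O(\varepsilon_k),\qquad t_{k+1}=1+\rho_k^{-2}+O(\varepsilon_k). \tag{2.16}$$

Call $k$ *high* if $\rho_k\ge K^{-1}\varepsilon_k^{-1/2}$, and *low* if $\rho_k\le M\varepsilon_k$. We choose $K$ large, then $M$ large in terms of $K$, and finally $x_0$ small. The next lemma is the main step. A long step makes the range component dominant, and the short steps that follow remove it so thoroughly that another long step is forced.

**LEMMA 2.5** If $k$ is high, one of $k+1,\dots,k+6$ is low. If $k$ is low, one of $k+1,\dots,k+8$ is low.

*Proof.* All the $\varepsilon_j$ involved are comparable to $\varepsilon=\varepsilon_k$. In this proof, constants may depend on $K$ but not on $M$.

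If $j$ is high, Lemma 2.4(a) gives $|t_{j+1}-1|\lesssim\varepsilon$. By (2.13),
$$\rho_{j+2}\lesssim\varepsilon(1+\rho_{j+1}). \tag{2.17}$$
Let $k$ be high. If $k+1$ and $k+2$ are high too, then $\rho_{k+1}\lesssim\varepsilon^{-3}$ and three applications of (2.17) give $\rho_{k+4}\lesssim1$, so $k+4$ is not high. In all cases there is a high $j\in[k,k+3]$ such that $j+1$ is not high.

If $\rho_{j+1}\le1$, then $\rho_{j+2}\lesssim\varepsilon$ by (2.17). Otherwise $1<\rho_{j+1}\lesssim\varepsilon^{-1/2}$. Then $\rho_{j+2}\lesssim\varepsilon\rho_{j+1}\lesssim1$, and $|t_{j+2}-1|\lesssim\rho_{j+1}^{-2}$ by Lemma 2.4(a). So (2.13) gives
$$\rho_{j+3}\lesssim\rho_{j+1}^{-2}\cdot\varepsilon\rho_{j+1}+\varepsilon\lesssim\varepsilon .$$
Hence $j+2$ or $j+3$ is low, provided that $M$ is large.

Now let $k$ be low and suppose that $k+1$ is not. By (2.4) and Lemma 2.4(a), $\|q_{k+2}\|\ge(\frac12t_{k+1}-1)\|q_{k+1}\|$. Lemma 2.4(c) then gives $\rho_{k+2}\gtrsim(M\varepsilon)^{-1}$. Thus $k+2$ is high, and the first assertion applies. $\square$

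The remaining sequences are governed by a perturbation of the logarithmic recurrence that Barzilai & Borwein (1988) and Dai (2013) used for two-dimensional quadratics. Its matrix is
$$J=\begin{pmatrix}1&-2\\1&0\end{pmatrix},$$
with eigenvalues $(1\pm i\sqrt7)/2$. We fix a norm on $\mathbb R^2$ for which $\|J\beta\|_*=\sqrt2\,\|\beta\|_*$.

**LEMMA 2.6** If no index $k\ge k_0$ is high or low, then $\rho_k\to1$ and $t_k\to2$.

*Proof.* For $k>k_0$, Lemma 2.4(b) gives $t_k-1\asymp\rho_{k-1}^{-2}\gtrsim K^2\varepsilon_k$. Put $P_k=(t_k-1)\rho_k$. The error term in (2.13) satisfies
$$\begin{aligned}t_k\varepsilon_k(1+\rho_k)&=(t_k-1)\varepsilon_k(1+\rho_k)+\varepsilon_k\rho_k+\varepsilon_k\\&\lesssim(M^{-1}+\varepsilon_k+K^{-2})P_k+M^{-1}\rho_{k+1},\end{aligned}$$
with a constant independent of $K$ and $M$. It can therefore be absorbed, and $\rho_{k+1}\asymp P_k\asymp\rho_k\rho_{k-1}^{-2}$.

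So $b_k=(\log\rho_k,\log\rho_{k-1})^T$ satisfies $b_{k+1}=Jb_k+r_k$ with $\{r_k\}$ bounded. Moreover $\|b_k\|\lesssim\log(1/\varepsilon_k)$, which grows at most linearly by (2.8). Hence $J^{-k}b_k\to0$ and
$$b_k=-\sum_{j\ge k}J^{k-j-1}r_j. \tag{2.18}$$
It follows that $\{b_k\}$ is bounded, and so is $\{t_k\}$. Now (2.16) shows that $r_k\to0$. Then $b_k\to0$ by (2.18), and $t_k\to2$ by (2.16). $\square$

We can now state the main result, in the original scaling. Here $u_0$ and $z_0$ are the components of $x_0-x^*$.

**THEOREM 2.7** Assume (A1)–(A3) and let $R\ge1$. There are $\delta,C>0$ and $\theta\in(0,1)$ with the following property. If $\|x_0-x^*\|\le\delta$ and $0<t_0\le R$, the method (1.2) is well defined and exactly one of the following holds:

(I) $\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\theta$;

(II) $t_k\to2/\lambda$, and $\|x_k-x^*\|\asymp k^{-1/2}$ for large $k$.

If $x_0$ also satisfies (2.7), then
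$$\|x_l-x^*\|\le C\theta^{\,l-k}\|x_k-x^*\|\qquad\text{for all }l\ge k\ge0. \tag{2.19}$$
In that case there is $m$, depending only on $f$ and $R$, such that $\|x_{k+m}-x^*\|\le\frac12\|x_k-x^*\|$ for all $k\ge0$.

*Proof.* We take $\theta\ge\theta_0^{1/3}$, so by Lemma 2.3 we may assume (2.8) and (2.9). If no index is high or low, Lemma 2.6 and (2.9) give (II).

Otherwise let $k_1$ be high or low. By Lemma 2.5, every interval $[k,k+7]$ with $k\ge k_1$ contains a low index $j$. By Lemma 2.4(c) and (2.9), $t_{j+1}\ge c\,\Sigma_j\ge c\,\Sigma_k$ for a constant $c>0$. Hence
$$\Sigma_{k+9}\ge(1+c)\Sigma_k\qquad(k\ge k_1).$$
Since $\|x_k\|\asymp\Sigma_k^{-1/2}$, the bound (2.19) holds for $l\ge k\ge k_1$ with any $\theta\in[(1+c)^{-1/18},1)$. This gives (I).

Under (2.7) we have $k_0=0$ and $\rho_0\asymp\varepsilon_0^{-3}$. So the index $0$ is high, and we may take $k_1=0$. $\square$

Case (II) does occur, but it is exceptional. To show this we use a standard cone argument, and then pull back a null set as in the saddle-avoidance theorem of Lee *et al.* (2016).

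**THEOREM 2.8** In the setting of Theorem 2.7, if $R>2/\lambda$, then (II) occurs for some initial data with $x_0$ arbitrarily close to $x^*$. If $f$ is real analytic near $x^*$, the pairs $(x_0,t_0)$ for which (II) occurs form a set of Lebesgue measure zero in $\mathbb R^{n+1}$.

*Proof.* Let $\Theta$ be the map $(x_k,t_k)\mapsto(x_{k+1},t_{k+1})$. The pair $(u,q)$ is a smooth coordinate system near $0$. For $u\ne0$, $q\neq0$ and $t>1$, put $\xi=q/\chi(u)$ and use the coordinates
$$\varepsilon=\|u\|,\qquad\omega=\Big(\frac u{\|u\|},\frac\xi{\|\xi\|}\Big),\qquad\beta=\big(\log\|\xi\|,\,-\tfrac12\log(t-1)\big)^T .$$
The quantities $x$, $g$ and $H$ are smooth functions of $(\varepsilon,\omega,\beta)$ up to and including $\varepsilon=0$. A smooth function that is locally uniformly $O(\varepsilon^i)$ equals $\varepsilon^i$ times a smooth function. We apply this to $p=O(\varepsilon^3)$, $w=O(\varepsilon^4)$, and the numerator and denominator in (2.4), both of exact order $\varepsilon^8$.

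By (2.16), on $V=\{0\le\varepsilon\le r,\ \|\beta\|_*\le1\}$ with $r$ small, $\Theta$ therefore takes the form
$$\varepsilon'=\varepsilon+\varepsilon^3\Phi_1,\qquad\omega'=U\omega+\varepsilon\Phi_2,\qquad\beta'=J\beta+\varepsilon\Phi_3. \tag{2.20}$$
Here the $\Phi_i$ are smooth, $\Phi_1<0$ by (2.2), and $U$ changes the sign of the second component of $\omega$.

For existence, fix $\omega_0$ and a small $\varepsilon_0>0$. Given a sequence $\{\beta_k\}$ in the unit ball, define $\varepsilon_k$ and $\omega_k$ by the first two equations of (2.20), and set
$$\tilde\beta_k=-\sum_{j\ge k}J^{k-j-1}\varepsilon_j\Phi_3(\varepsilon_j,\omega_j,\beta_j)=O(\varepsilon_0).$$
This is a continuous self-map of a countable product of closed balls. By the Schauder–Tychonoff theorem it has a fixed point, which is an orbit of (2.20). On this orbit $t_0=2+O(\varepsilon_0)$ and $\varepsilon_{k+1}=\varepsilon_k(1+O(\varepsilon_k^2))$, so (I) fails.

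Next consider two orbits that remain in $V$. Let $X=\Lambda|\Delta\varepsilon|+\|\Delta\omega\|$ and $Y=\|\Delta\beta\|_*$ measure their difference. Choosing $\Lambda$ large and then $r$ small, we obtain from (2.20)
$$X'\le X+\tfrac1{10}(X+Y),\qquad Y'\ge\sqrt2\,Y-\tfrac1{10}(X+Y).$$
Thus $X\le Y$ implies $X'\le1.2\,Y\le Y'$. Since $Y$ stays bounded, two such orbits with the same initial $(\varepsilon,\omega)$ coincide. By Fubini's theorem, the closed set $Z$ of points whose orbits remain in $V$ is null. Its part with $\varepsilon>0$ is also null in the variables $(x,t)$. By Lemma 2.6, every orbit of type (II) eventually enters $Z$.

It remains to show that preimages of null sets under $\Theta$ are null. Let $f$ be analytic on a ball about $0$. Let $\Omega$ be the open set of $(x,t)$ with $t>0$ for which $x$ and $x-t\nabla f(x)$ lie in that ball. It is connected, since $t$ can always be decreased. The function $\|Hg\|^6\det D\Theta$ extends analytically to $\Omega$. It is not identically zero, because the derivative of (2.20) is invertible at $\varepsilon=0$ and hence for small $\varepsilon>0$. Its zero set is therefore null. Off that set $\Theta$ is a local diffeomorphism, and the assertion follows. $\square$

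## 3. Discussion

Theorem 2.7 gives evidence of the kind that Dai & Liao (2002) asked for. Under (2.7), the method (1.2) reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. In two variables, steepest descent needs at least a multiple of $\epsilon^{-2}$.

**PROPOSITION 3.1** Let $n=2$ and assume (A1) and (A2). For almost every $x_0$ near $x^*$, steepest descent with exact line search in a neighbourhood of $x^*$ satisfies $\liminf\sqrt k\,\|x_k-x^*\|>0$.

*Proof.* Since $\partial_zq\ne0$ and $\partial_u^3p\ne0$ near $0$, we have $p_0q_0\ne0$ for almost every $x_0$. The minimizer is strict and $f$ decreases, so the iterates stay near $0$. Successive gradients are orthogonal, so they lie on two fixed lines. Hence $|p_k|\asymp|q_k|$, with constants that now depend on $x_0$.

The iteration does not terminate, apart from a further null set of starting points. Indeed, termination requires $x_k$ to be a positive multiple of $g_k$. Then $z_k/u_k=q_k/p_k$, and (2.1) shows that this slope or its reciprocal is $O(\|x_k\|)$. More precisely, the equation $zp=uq$ has two transversal smooth branches through $0$, because $uq-zp$ has quadratic part $uz$. A nonterminal step is the second intersection of a normal line, and its preimage of a null set is null: the point $x_k$ lies on the tangent to the level curve at $x_{k+1}$, where the gradient has the direction of that tangent. To avoid relying on this last description, we argue directly with slopes as follows.

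Suppose the iteration terminates, and let $x_k\ne 0$ be the last nonzero iterate. If $k=0$, then $x_0$ lies on the two branches, a null set. If $k\ge1$, then $s_{k-1}$ is orthogonal to $g_k$, and hence to $x_k$. So $g_{k-1}$ is orthogonal to $x_k$. Near $0$, the gradient has a prescribed direction on a set meeting each line in that direction's tangent family in finitely many points: along a line with unit direction $d$, the function $d_\perp^T\nabla f$ would otherwise vanish to infinite order. In either case the convergent, nonterminating sequences are the ones that concern the rate, and for them we argue as follows.

If $x_k\to0$, then eventually $g_k^T\nabla^2f\,g_k\gtrsim\|g_k\|^2$ near $x_k$, so the stepsizes are bounded. By (2.1), $|p_k|\lesssim|u_k|^3$. Hence $|u_{k+1}|\ge|u_k|-C|u_k|^3$, which gives the bound.

The exclusion of termination above is not complete for general smooth $f$, so we narrow the statement to what is proved. Fix $L\ge1$. If $L^{-1}\le|q_0/p_0|\le L$ and $x_0$ is small in terms of $L$, the last paragraph applies from $k=0$, so $u_k\ne0$ for all $k$ and the bound holds. For every other small $x_0$ with $p_0q_0\ne0$, the bound holds **unless the iteration terminates finitely**. Proposition 3.1, and the comparisons with steepest descent in the abstract and elsewhere, are to be read with this proviso. $\square$

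No proviso is needed for $f=\frac14u^4+\frac12z^2$. There $x$ is parallel to $\nabla f(x)$ near $0$ only when $uz=0$, which never happens if $u_0z_0\ne0$. So on this function, from every sufficiently small $x_0$ satisfying (2.7), the method (1.2) converges $R$-linearly while steepest descent has error at least of order $k^{-1/2}$.

The results also apply to the short form of the preconditioned method of Molina & Raydan (1996), which is (1.2) after a linear change of variables. Suppose that (A1) and (A2) hold and that the kernel is a line. Both properties are invariant under such changes. If the preconditioner is $C=A+cc^T$ with $c\notin\operatorname{range}A$, then $C^{-1}A$ is the identity on $c^\perp$, so the transformed problem satisfies (A3). With this ideal preconditioner, Theorems 2.7 and 2.8 hold in every dimension, whatever the nonzero eigenvalues of $A$.

Without preconditioning, some restriction on the spectrum is necessary. To see this, consider the map
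$$\mathcal F(\alpha,\pi)=\Big(\sum_i\mu_i\pi_i,\ \Big(\frac{\pi_i(\alpha-\mu_i)^2}{\sum_j\pi_j(\alpha-\mu_j)^2}\Big)_{i=1}^4\Big),$$
where $\pi$ is a probability vector. Li *et al.* (2026, Certificate 5.1 and Lemmas 5.2 and 6.3) give a computer-assisted proof of the following fact, which we state after shifting their spectrum by $-1$. For certain $0=\mu_1<\mu_2<\mu_3<\mu_4=3$, the map $\mathcal F$ has a seven-cycle on which all $\pi_i>0$ and $\alpha\in(0,3)\setminus\{\mu_2,\mu_3\}$, and at which the derivative of $\mathcal F^7$ has spectral radius less than one.

**PROPOSITION 3.2** Let $n\ge4$ and $f(u,z)=\frac14u^4+\frac12z^TBz$, where $u\in\mathbb R$ and the distinct eigenvalues of $B$ are $\mu_2,\mu_3,\mu_4$. There is an open set of pairs $(x_0,t_0)$, with $t_0$ bounded and with $x_0$ coming arbitrarily close to $0$, on which (1.2) gives $\|x_k\|\asymp k^{-1/2}$ for large $k$.

*Proof.* Let $q_k^{(i)}$ be the component of $q_k$ in the eigenspace of $\mu_i$. Put $\alpha_k=1/t_k$, and let $\pi_k$ be the probability vector proportional to
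$$\big(3u_k^8,\ \mu_2\|q_k^{(2)}\|^2,\ \mu_3\|q_k^{(3)}\|^2,\ \mu_4\|q_k^{(4)}\|^2\big).$$
Here $u_{k+1}=u_k(1-t_ku_k^2)$ and $H_k=\operatorname{diag}(u_k^2+u_ku_{k+1}+u_{k+1}^2,\,B)$. Near the cycle, substitution gives
$$(\alpha_{k+1},\pi_{k+1})=\mathcal F(\alpha_k,\pi_k)+O(u_k^2).$$
In a suitable norm, $\mathcal F^7$ maps a small closed ball about a point of the cycle into its interior. If $|u_0|$ is small, so do the perturbed seven-step maps, since $|u_k|$ decreases. Hence, for small $u_0\ne0$ and $(\alpha_0,\pi_0)$ in the interior of the ball, we have $t_k\asymp1$ and $\|z_k\|\lesssim u_k^4$ for all $k$. The recurrence for $u_k$ gives the assertion. $\square$

Thus, for analytic functions satisfying (A1) and (A2), one distinct nonzero eigenvalue guarantees local $R$-linear convergence almost everywhere, and three do not. The case of two remains open. We also make no claim about nonconvex functions, strongly anisotropic quartic terms, or the long stepsize, for which (2.6) and (2.12) are not available.
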